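# One M-Cut Can Outweigh Quadratically Many Gomory-Chvátal Rounds and Linearly Many Split and Lasserre Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The M-cuts of Dunkel and Schulz strengthen Gomory-Chvátal cuts by lowering the right-hand side until a 0/1-point is met. We show that the resulting gain in rank can have the largest possible order. For every large $n$, there is a polytope in $[0,1]^n$ whose full-dimensional integer hull is obtained by a single M-cut, but whose Chvátal rank is $\Theta(n^2)$ and whose split rank and Lasserre rank are $\Theta(n)$. The lower bounds hold jointly. For a constant $c>0$, the M-cut cannot be derived by $cn^2$ Gomory-Chvátal closures, $cn$ split closures, and Lasserre relaxations of total level $cn$, applied in any order. If branching on variables is allowed as well, with this budget on every path, then exponentially many nodes are needed.

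## 1. Introduction

Let $P\subseteq[0,1]^n$ be a polytope with integer hull $P_I$, let $a\in\mathbb Z^n$, and put $a_P=\max\{ax\mid x\in P\}$. The Gomory-Chvátal cut with normal vector $a$ is $ax\le\lfloor a_P\rfloor$. Dunkel and Schulz (2012) proposed to use the right-hand side
$$KV(a,a_P)=\max\{ax\mid x\in\{0,1\}^n,\ ax\le a_P\}$$
instead. They called the resulting inequality an *M-cut*. All M-cuts together define the *M-closure* $M(P)$, and the number of closure operations needed to reach $P_I$ is the *M-rank*.

How much does this refinement gain? Dunkel and Schulz found that the two closures agree for $n\le7$ if $P_I$ is full-dimensional. For $n\ge31$, they exhibited an M-cut that is missed by one round of Gomory-Chvátal cuts and by one round of split cuts. They asked whether the worst-case M-rank differs significantly from the worst-case Chvátal rank, and conjectured that it is $O(n^2)$. The conjecture now follows from the theorem of Del Pia (2026) that the Chvátal rank itself is $O(n^2)$. Worst-case bounds, however, do not tell us how far apart the two procedures can be on the same polytope. Nor do they tell us whether a few rounds of some stronger procedure can replace an M-cut.

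We settle both questions up to constant factors. Charge $1/n$ for a Gomory-Chvátal closure, $1$ for a split closure, and $t$ for a Lasserre relaxation of level $t$. Each of these procedures alone generates the integer hull of every polytope in $[0,1]^n$ at cost $O(n)$. For all large $n$, we construct a polytope that one facet-defining M-cut turns into its integer hull, while every combination of the three procedures needs cost $\Omega(n)$ to derive that cut. Cuts based on $k$ integrality constraints at a time may be used too, at cost $k^4$ per round. The bound also holds if one starts from the single knapsack constraint $ax\le a_P$, whose coefficients have $O(n)$ bits. It implies an exponential lower bound for branch-and-cut trees that branch on variables and respect the budget on every path.

The closest earlier result is the $\Omega(n^2)$ bound of Rothvoß and Sanità (2017) on the Chvátal rank. Their polytopes have one fractional vertex, so one split yields the integer hull. Grigoriev (2001) proved a linear bound on the Lasserre rank for a knapsack equation that one round of Gomory-Chvátal cuts refutes. Linear bounds are also known for matrix cuts combined with Gomory-Chvátal cuts (Cook and Dash 2001), for split cuts (Cornuéjols and Li 2002), and for their multi-dimensional generalizations (Dash and Dubey 2021). Filmus, Hrubeš, and Lauria (2016) separated semantic cutting planes, which include M-cuts, from ordinary cutting planes with respect to the length of refutations. Refutations concern polytopes without integer points, whose Chvátal rank is at most $n$ (Bockmayr et al. 1999). To our knowledge, no superlinear bound on the Chvátal rank was known for polytopes of M-rank one, and none was known to survive linearly many split or Lasserre rounds.

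The construction needs a hyperplane with two competing properties. It must contain a well-spread set of 0/1-points, even after a small linear number of coordinates is fixed. Yet the next exponentially many parallel lattice hyperplanes must contain no 0/1-point at all. We obtain it by chaining ill-conditioned matrices of Alon and Vu (1997), encoding the result with an expander code (Sipser and Spielman 1996), and applying a random modular multiplier as in the cryptosystem of Merkle and Hellman (1978). Our treatment of a Gomory-Chvátal round follows the Diophantine argument of Rothvoß and Sanità. The idea of tracking the height of a fractional point over an integral base goes back to Cook, Kannan, and Schrijver (1990).

Section 2 defines the operators and lists the results that we quote. Section 3 constructs the polytope. In Section 4, we analyze one application of each operator, and in Section 5 we derive the main theorems. Section 6 discusses what remains open.

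## 2. Closure Operators and Their Costs

As in Dunkel and Schulz (2012), $(ax\le a_0)$ denotes the half-space defined by the inequality, and likewise for equations. Let $U\subseteq[0,1]^n$ be compact and convex. Its *Gomory-Chvátal closure* is
$$U'=\bigcap_{\pi\in\mathbb Z^n}\Big(\pi x\le\big\lfloor\max_{y\in U}\pi y\big\rfloor\Big).$$
Its *$k$-dimensional lattice closure* (Dash, Günlük, and Morán 2020) is
$$L_k(U)=\bigcap_{\Pi\in\mathbb Z^{k\times n}}\operatorname{conv}\{x\in U\mid \Pi x\in\mathbb Z^k\}.$$
For $t\ge1$, consider linear functionals $\tilde E$ on the polynomials of degree at most $2t+2$, taken modulo the relations $x_l^2=x_l$, such that

- $\tilde E[1]=1$;
- $\tilde E[f^2]\ge0$ whenever $\deg f\le t+1$;
- $\tilde E[f^2g]\ge0$ whenever $\deg f\le t$ and $g$ is affine and nonnegative on $U$.

The *Lasserre relaxation* $\mathrm{Las}_t(U)$ consists of the points $\tilde E[x]=(\tilde E[x_1],\dots,\tilde E[x_n])$.

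Each of these operators preserves inclusion and maps $U$ to a compact convex subset with the same 0/1-points. We assign them the *costs* $1/n$, $k^4$, and $t$, respectively. A *schedule* is a finite sequence of these operators, applied one after another, and its cost is the sum of their costs.

Lower bounds for schedules carry over to weaker operators. In particular, the split closure contains $L_1(U)$, and the Sherali-Adams and Lovász-Schrijver relaxations of level $t$ contain $\mathrm{Las}_t(U)$ (Laurent 2003).

Besides standard inequalities, the lower bounds rely on the following three results.

**Theorem 2.1 (Alon and Vu 1997).** *There are invertible $s\times s$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $s^{(1/2-o(1))s}$, as $s\to\infty$.*

**Theorem 2.2 (Kannan and Lovász 1988).** *There is a constant $c_0\ge1$ such that every nonempty compact convex set in $\mathbb R^k$ without integer points has width at most $c_0k^2$ with respect to some nonzero integral vector.*

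**Theorem 2.3 (Grigoriev 2001; special case).** *Let $t\ge1$ and $0<\beta<1$. On the polynomials of degree at most $2t+2$ in $y_1,\dots,y_{2t+10}$, taken modulo $y_l^2=y_l$, there is a linear functional $E_0$ with $E_0[1]=1$, with $E_0[f^2]\ge0$ for $\deg f\le t+1$, and with*
$$E_0\Big[f\cdot\Big(\sum_l y_l-t-5-\beta\Big)\Big]=0\qquad\text{for }\deg f\le2t+1.$$

## 3. A Polytope of M-Rank One

We first work with $N$ bounded integer variables, which will later be encoded in unary. Let
$$\mathcal X=\{-21,\dots,21\}^N,\qquad \varepsilon=44^{-N}.$$
For $J\subseteq\{1,\dots,N\}$, we write $\xi_J$ for the restriction of a vector $\xi$ to $J$.

### 3.1 A Sparse System of Relations

The rows of the following matrix will be the relations, modulo one, among the weights of our knapsack. Property (i) says that they have a solution with a very large denominator. Property (ii) says that they remain usable when some variables are set to zero.

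**Lemma 3.1.** *There are constants $s\in\mathbb N$ and $\alpha>0$ such that the following holds for every sufficiently large multiple $N$ of $2s$. There is a 0/1-matrix $A$ with $N$ linearly independent columns, at most $2N$ rows, and at most $s+21$ ones in each column, such that:*

(i) *Some $\theta^*\in\mathbb Q^N$ with $A\theta^*$ integral has order at least $(17\cdot44^4)^N$ in $(\mathbb R/\mathbb Z)^N$.*

(ii) *Let $|J|\le\alpha N$. Every real vector $\bar u$ with $\|\bar u\|_\infty\le(s+2)^{-2}$ and $(A^T\bar u)_J=0$ is a convex combination of integral vectors $u$ with $A^Tu\in\mathcal X$ and $(A^Tu)_J=0$.*

**Proof.** By Theorem 2.1, we can fix $s$ and an invertible $s\times s$ 0/1-matrix $B$ such that an entry $\beta$ of $B^{-1}$ satisfies $|\beta|\ge(17\cdot44^4)^{4s}$. After permuting rows and columns, $\beta=(B^{-1})_{s1}$. Write $N=2sm$ with $m\ge2$. Let $T_0$ be the invertible 0/1-matrix of the map
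$$(\theta^1,\dots,\theta^m)\mapsto\big(B\theta^1,\ B\theta^2+\theta^1_se_1,\ \dots,\ B\theta^m+\theta^{m-1}_se_1\big),\qquad\theta^i\in\mathbb R^s.$$
The vector $\psi=T_0^{-1}e_1$ satisfies $|\psi^i_s|=|\beta|^i$. Replace the first row of $T_0$ by the unit row that selects $\theta^m_s$, and call the result $T$. The other rows have kernel $\mathbb R\psi$, so $T$ is invertible and $T^{-1}e_1=\psi/\psi^m_s$. This vector has an entry of absolute value $|\beta|^{1-m}$. Every row and every column of $T$ has at most $s+1$ ones.

Next, we need an $(N/2)\times N$ 0/1-matrix $H$ with $20$ ones in each column, such that any $l\le\alpha N$ columns have ones in at least $18l$ rows. Choose the $20$ positions in each column at random. If $l$ given columns violate the condition, then more than $2l$ of their $20l$ positions fall into previously used rows. The total probability of failure is therefore at most
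$$\sum_{1\le l\le\alpha N}(eN/l)^l\,2^{20l}\,(40l/N)^{2l},$$
which is less than $1$ for $\alpha=10^{-11}$. Hence $H$ exists.

Choose a set $I$ of coordinates such that the projection $\ker H\to\mathbb R^I$ is bijective. Then $|I|\ge N/2=sm$. The matrix $A$ consists of the rows of $H$, the rows of $T$ placed on $sm$ coordinates of $I$, and the unit rows for the remaining coordinates of $I$. Its kernel is trivial, and it has the stated size and sparsity.

Extend $T^{-1}e_1$ by zeros to $I$, and then to a vector $\theta^*\in\ker H$. Then $A\theta^*$ is a unit vector. The order of $\theta^*$ is at least $|\beta|^{m-1}\ge(17\cdot44^4)^N$. This proves (i).

For (ii), we construct a random vector $u$ with entries in $\{0,\pm1\}$ and mean $\bar u$. Color the rows outside $H$ greedily with $\chi=(s+2)^2$ colors, so that rows of the same color have disjoint supports. Pick one color uniformly at random. For a row $\rho$ of this color, choose $u_\rho\in\{0,\pm1\}$ with mean $\chi\bar u_\rho$. For the rows of all other colors, put $u_\rho=0$. Together, these rows contribute at most $1$ in absolute value to each entry of $A^Tu$. For each row $\rho$ of $H$ that vanishes on $J$, choose $u_\rho\in\{0,\pm1\}$ with mean $\bar u_\rho$.

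For any $l$ columns in $J$, at least $16l$ rows of $H$ meet exactly one of them. Thus we can order $J=\{j_1,j_2,\dots\}$ so that, for each $i$, the set $O_i$ of rows of $H$ that meet $j_i$ but no later column of $J$ has at least $16$ elements. The sets $O_i$ partition the rows not yet treated. We treat them in order of decreasing $i$.

When $O_i$ is reached, all other rows meeting $j_i$ have been treated, and at most four of them belong to $H$. Their contribution $d$ to $(A^Tu)_{j_i}$ is therefore an integer with $|d|\le5$. The numbers
$$\bar u_\rho-\frac{d-\mathbb E[d]}{|O_i|}\qquad(\rho\in O_i)$$
lie in $[-1,1]$. Their sum is $-d$, because $(A^T\bar u)_{j_i}=0$ and the entries chosen so far have the correct means. The polytope $\{y\in[-1,1]^{O_i}\mid\sum_\rho y_\rho=-d\}$ is integral. We may therefore choose $(u_\rho)_{\rho\in O_i}$ among its integer points, with the displayed numbers as conditional means. Then $\mathbb E[u_\rho]=\bar u_\rho$ and $(A^Tu)_{j_i}=0$, and no row treated afterwards meets $j_i$.

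Finally, $\|A^Tu\|_\infty\le20+1$. □

### 3.2 The Weights

The next lemma provides the two competing properties described in the introduction.

**Lemma 3.2.** *There is a constant $0<\delta<1$ such that, for every sufficiently large multiple $N$ of $2s$, there is a rational vector $\varphi\in[0,1)^N$ with least common denominator $q\le(s+21)^{N/2}$ and the following properties:*

(i) *No $\xi\in\mathcal X$ satisfies $\varphi\xi\in\mathbb Z+(0,\varepsilon]$.*

(ii) *Let $|J|\le\delta N$, let $p\in\mathbb Z^N$, and let $j$ be an integer with $1\le|j|\le\varepsilon^{-2}$. Then some $\xi\in\mathcal X$ satisfies*
$$\xi_J=0,\qquad\varphi\xi\in\mathbb Z,\qquad(p-j\varphi)\xi>2\delta N.$$

**Proof.** Let $q^*$ be the order of $\theta^*$. Cramer's rule and Hadamard's inequality give $q^*\le(s+21)^{N/2}$. Choose $\mu\in\{1,\dots,q^*\}$ uniformly, and let $\varphi$ be the vector of fractional parts of $\mu\theta^*$. Then $A\varphi$ is integral.

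For fixed $\xi$, the number $\varphi\xi$ is uniformly distributed on a finite subgroup of $\mathbb R/\mathbb Z$. It lies in $(0,\varepsilon]$ with probability at most $\varepsilon$. Hence (i) fails with probability at most $(43/44)^N$.

Call $\theta\in\mathbb R^N$ *short* if $A\theta$ is integral and $\|A\theta\|_1\le N$. As $A$ is injective, there are at most $2^N\binom{3N}{N}\le16^N$ short vectors. For $j\ge1$, the vector $j\varphi$ takes any given value in $(\mathbb R/\mathbb Z)^N$ with probability at most $j/q^*$. The probability that $j\varphi$ is congruent to a short vector for some $1\le j\le\varepsilon^{-2}$ is thus at most
$$\varepsilon^{-4}16^N/q^*\le(16/17)^N.$$
Fix a vector $\varphi$ for which neither bad event occurs.

Put $\chi=(s+2)^2$ and $\delta=\min\{\alpha,1/(2\chi+s+21)\}$. Suppose that (ii) fails for $J$, $p$, and $j$, and let $\theta=p-j\varphi$. Every $\xi=A^Tu$ with integral $u$ satisfies $\varphi\xi\in\mathbb Z$. By Lemma 3.1(ii) and linear programming duality,
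$$2\delta N\ \ge\ \max\big\{(A\theta)\bar u\ \big|\ \|\bar u\|_\infty\le1/\chi,\ (A^T\bar u)_J=0\big\}=\frac1\chi\min_{\operatorname{supp}(w)\subseteq J}\|A(\theta+w)\|_1.$$
Round a minimizer to a nearest integral vector $w'$. Then
$$\|A(\theta+w')\|_1\le2\chi\delta N+(s+21)|J|\le N.$$
So $\pm(\theta+w')$ are short, and one of them is congruent to $|j|\varphi$. This is a contradiction. □

Note that $q>\varepsilon^{-2}$, since otherwise $j=q$ and $p=q\varphi$ would contradict (ii).

### 3.3 The Polytope

Let $n$ be large, and let $N$ be the largest multiple of $2s$ with $142N\le n$. Partition the coordinates into *blocks* $I_1,\dots,I_N$ of size $42$ and a *reservoir* $I_0$ of size at least $100N$. For $x\in\mathbb R^n$, define
$$X_i(x)=\sum_{l\in I_i}x_l-21\quad(1\le i\le N),\qquad Y(x)=\sum_{l\in I_0}x_l-\lfloor|I_0|/2\rfloor.$$
The *height* of $x$ is
$$h(x)=\varphi X(x)+Y(x)=\frac{ax-a_0}{q}.\tag{1}$$
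Here $a_0$ is an integer, and $a$ has the entries $q\varphi_i$ on $I_i$ and $q$ on $I_0$. These entries are nonnegative, relatively prime integers of size $2^{O(n)}$.

We use three 0/1-polytopes $S\subseteq Q\subseteq R$:
$$\begin{aligned}
S&=\operatorname{conv}\{x\in\{0,1\}^n\mid h(x)=0\},\\
Q&=\operatorname{conv}\{x\in\{0,1\}^n\mid h(x)\in\mathbb Z,\ h(x)\le0\},\\
R&=\operatorname{conv}\{x\in\{0,1\}^n\mid h(x)\in\mathbb Z\}.
\end{aligned}$$
The polytope $D=\{x\in[0,1]^n\mid X(x)=0,\ Y(x)=0\}$ is a product of hypersimplices and hence integral. Therefore $D\subseteq S$.

For a face $F$ of the cube, let $z_F$ be its center and $\operatorname{codim}F$ the number of its fixed coordinates. We call $F$ *admissible* if $\operatorname{codim}F\le\delta N$, every block is entirely fixed or entirely free, and $z_F\in D$. There is an admissible face of codimension at most one.

An admissible face has an even number of free reservoir coordinates, and at least $99N$ of them. Let $v_F$ be the vector that is constant on these coordinates, is zero elsewhere, and has sum one. Then $z_F+\eta v_F$ satisfies $X=0$ and has height $\eta$.

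Let $J$ index the fixed blocks of an admissible face $F$. Since $|\varphi\xi|\le21N$ on $\mathcal X$, the reservoir can compensate for any integral value of $\varphi\xi$. Thus
$$\{X(x)\mid x\in S\cap F\cap\{0,1\}^n\}=\{\xi\in\mathcal X\mid\xi_J=0,\ \varphi\xi\in\mathbb Z\}.\tag{2}$$

Finally, let $\eta_0=\lfloor q\varepsilon\rfloor/q\in[\varepsilon/2,\varepsilon]$, and define
$$P=\operatorname{conv}\big(Q\cup\{z_F+\eta_0v_F\mid F\text{ admissible}\}\big).\tag{3}$$
Every point of the cube with $X=0$ is a convex combination of 0/1-points with $X=0$, and these have integral height. Hence $P\subseteq R$.

**Theorem 3.1.** *The inequality $ax\le a_0$ is an M-cut for $P$, and $P\cap(ax\le a_0)=P_I=Q$. The polytope $Q$ is full-dimensional, and the cut defines one of its facets. In particular, $P$ has M-rank one.*

**Proof.** The maximum height in $P$ is $\eta_0$. By Lemma 3.2(i), no 0/1-point has its height in $(0,\eta_0]$. As $S\neq\emptyset$, we get $KV(a,a_P)=a_0$.

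To prove $P\cap(h\le0)=Q$, consider a point $z=z_F+\eta_0v_F$ and a vertex $\bar x$ of $Q$ of height $-d\le-1$. It suffices to show that the segment between them crosses $(h=0)$ within $Q$. The crossing point is $(1-\tau)z+\tau\bar x$ with $\tau=\eta_0/(d+\eta_0)$.

Since $Y(\bar x)\le21N-d$, at least $29N+d$ reservoir coordinates of $\bar x$ are zero. Let $y$ be the incidence vector of $d$ of them that are free in $F$. Then
$$(1-\tau)z+\tau\bar x=(1-\tau)\Big(z-\frac{\eta_0}{d}y\Big)+\tau(\bar x+y).$$
The first point on the right lies in $D$ and the second in $S$, as required.

The polytope $D$ has dimension $n-N-1$. By (2), $X(S)$ contains the origin and all rows of $A$, which span $\mathbb R^N$. Hence $\dim S=n-1$. As $Q$ also contains points of height $-1$, it is full-dimensional and has $S$ as a facet. □

## 4. Comparison with the Other Closures

Throughout this section, $F$ is an admissible face, $U$ is a compact convex subset of $R$, and
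$$2N\varepsilon^2\le\eta\le\varepsilon.\tag{4}$$
We say that a set *covers $F$ at height* $\beta$ if it contains $S\cap F$ and $z_F+\beta v_F$. A convex set with this property also covers $F$ at every smaller nonnegative height. We will show that each operator preserves covering, with a controlled loss in height and codimension.

The polytope $S\cap F$ is symmetric about $z_F$. For $\pi\in\mathbb R^n$, let
$$\sigma_F(\pi)=\max\{\pi(x-z_F)\mid x\in S\cap F\}$$
denote half its width in direction $\pi$. This number cannot increase when $F$ is replaced by an admissible subface.

### 4.1 Structural Properties

The first lemma shows that one point of positive height, anywhere in $F$, lifts all central points of $F$.

**Lemma 4.1.** *Suppose that $U$ contains $S\cap F$ and a point $y\in F$ of height at least $\beta>0$. Then $U$ contains every $x\in F$ with $X(x)=0$ and $0\le h(x)\le\beta/10$ whose free coordinates lie in $[1/5,4/5]$.*

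**Proof.** The point $y\in R\cap F$ is a convex combination of 0/1-points of $F$ of integral height. By (2), there is a point $y'\in S\cap F$ with $X(y')=-X(y)$. Let $\tau=h(x)/h(y)\le1/10$ and
$$x'=\frac{x-\tau y-\tau y'}{1-2\tau}.$$
Then $x'\in F$, $X(x')=0$, and $h(x')=0$. So $x'\in D\cap F\subseteq U$, and $x$ is a convex combination of $y$, $y'$, and $x'$. □

The second lemma describes the integral directions in which $S\cap F$ and the segment above it are both narrow. Up to a small correction, they depend only on $X$.

**Lemma 4.2.** *Let $\pi\in\mathbb Z^n$ satisfy $\sigma_F(\pi)\le\delta N$ and $\eta|\pi v_F|\le\delta N$. Then there are $p\in\mathbb Z^N$ and $r\in\mathbb Z^n$, with $r$ supported on the free coordinates of $F$ and $\|r\|_1\le2\sigma_F(\pi)$, such that*
$$\pi(x-z_F)=pX(x)+r(x-z_F)\qquad\text{for all }x\in F.$$

**Proof.** For a free block $I_i$, let $p_i$ be an integral median of the entries of $\pi$ on $I_i$. For a fixed block, let $p_i=0$. Let $j$ be an integral median of the entries of $\pi$ on the free part of the reservoir. Obtain $r$ from $\pi$ by subtracting these medians on the free coordinates and setting the other entries to zero. Then
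$$\pi(x-z_F)=pX(x)+jY(x)+r(x-z_F)\qquad(x\in F).\tag{5}$$

In each free block and in the free part of the reservoir, set the half of the coordinates with the largest entries of $\pi$ to one, and the others to zero. This gives a point $x\in D\cap F$ with $\pi(x-z_F)=\|r\|_1/2$. Hence $\|r\|_1\le2\sigma_F(\pi)$.

It remains to show that $j=0$. By (4) and (5),
$$|j|\le|\pi v_F|+|rv_F|\le\varepsilon^{-2}/2+1\le\varepsilon^{-2}.$$
On $S\cap F$ we have $Y=-\varphi X$, so (5) gives
$$(p-j\varphi)X(x)\le\sigma_F(\pi)+\|r\|_1/2\le2\delta N\qquad(x\in S\cap F).$$
By (2) and Lemma 3.2(ii), this is impossible unless $j=0$. □

### 4.2 The Gomory-Chvátal Closure

**Lemma 4.3.** *If $U$ covers $F$ at height $\eta$, then $U'$ covers $F$ at height $\eta'=(1-1/(\delta N))\eta$.*

**Proof.** The polytope $S\cap F$ is integral and so lies in $U'$. Let $\pi x\le\pi_0$ be a Gomory-Chvátal cut for $U$, and put $\lambda=\pi v_F$. We have
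$$\pi_0\ge\pi z_F+\sigma_F(\pi)\qquad\text{and}\qquad\pi_0>\pi z_F+\lambda\eta-1.$$
Suppose that $z_F+\eta'v_F$ violates the cut. Then $\lambda\eta'>\sigma_F(\pi)$ and $\lambda(\eta-\eta')<1$, so that
$$0\le\sigma_F(\pi)<\lambda\eta<\delta N.$$
Lemma 4.2 now yields $\lambda=rv_F\le2\sigma_F(\pi)/(99N)$. This contradicts $\sigma_F(\pi)<\lambda\eta$. □

### 4.3 Split and Lattice Closures

Given $k$ integrality constraints, we look for a point of $U$ that satisfies them and keeps a constant fraction of the height. The only obstacles are narrow directions, and each of these can be removed by fixing a few coordinates.

**Lemma 4.4.** *Let $d=\operatorname{codim}F+336c_0k^4\le\delta N$. If $U$ covers every admissible face $F'\subseteq F$ of codimension at most $d$ at height $\eta$, then $L_k(U)$ covers $F$ at height $\eta/80$.*

**Proof.** Fix $\Pi\in\mathbb Z^{k\times n}$, and let $\Gamma$ be the lattice generated by its rows. We will find a point of $U\cap F$ of height at least $\eta/8$ at which all vectors of $\Gamma$ take integral values. Lemma 4.1, applied to $\operatorname{conv}\{x\in U\mid\Pi x\in\mathbb Z^k\}$, then proves the claim.

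Put $W=4c_0k^2$. At stage $i=0,1,\dots$, we have an admissible face $F_i\subseteq F$, linearly independent vectors $\pi_1,\dots,\pi_i\in\Gamma$, and vectors $\gamma_l\in\pi_l+\operatorname{span}(\pi_1,\dots,\pi_{l-1})$ for $l\le i$, such that

- $\operatorname{codim}F_i\le\operatorname{codim}F+84ikW$;
- each $\pi_l$ is constant on $F_i\cap(X=0)$;
- $\sigma_{F_i}(\gamma_l)\le W$ for each $l$.

We start with $F_0=F$. Since $i\le k$, the set $U$ covers $F_i$ at height $\eta$.

Write $z=z_{F_i}$, $v=v_{F_i}$, and $V=\operatorname{span}(\pi_1,\dots,\pi_i)$. The symmetric polytope
$$\Omega=\big((S\cap F_i)-z\big)+[-\eta,\eta]\,v$$
has the support function $\|\pi\|=\sigma_{F_i}(\pi)+\eta|\pi v|$, which is a seminorm. All vectors of $V$ are orthogonal to $v$, so $\|\gamma_l\|\le W$. Consider
$$Z=z+\frac\eta4v+\frac18\big(\Omega\cap V^\perp\big).$$
Every point of $Z$ is the midpoint of a point of $S\cap F_i$ and a point of $z+[0,\eta]v$. Thus $Z\subseteq U\cap F_i$. All points of $Z$ have height at least $\eta/8$.

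Every vector of $\Gamma\cap V$ is constant on $Z$. Its value there is an integer, because $F_i\cap(X=0)$ contains both $z+\eta v/4$ and a 0/1-point. If $\Gamma\subseteq V$, we are done. Otherwise, extend a basis of $\Gamma\cap V$ to a basis of $\Gamma$. If the new basis vectors take integral values at a common point of $Z$, we are done as well.

In the remaining case, apply Theorem 2.2 to the image of $Z$ under the new basis vectors. It gives a vector $\pi\in\Gamma\setminus V$ with width at most $c_0k^2$ on $Z$. The maximum of $\pi$ over $\Omega\cap V^\perp$ is therefore at most $W$. By linear programming duality, some $\gamma_{i+1}\in\pi+V$ satisfies $\|\gamma_{i+1}\|\le W$. Subtracting suitable integral multiples of $\pi_i,\dots,\pi_1$ from $\pi$, in this order, we obtain
$$\pi_{i+1}=\gamma_{i+1}+\sum_{l\le i}\lambda_l\gamma_l\in\Gamma\setminus V,\qquad|\lambda_l|\le1/2.$$
Hence $\|\pi_{i+1}\|\le kW\le\delta N$. Lemma 4.2 applies to $\pi_{i+1}$ and gives a vector $r$ with at most $2kW$ nonzero entries.

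Fix every block that meets the support of $r$ to a pattern with $21$ ones. Fix the reservoir coordinates in this support to zero, and equally many other free reservoir coordinates to one. At most $84kW$ coordinates are fixed in this way. The resulting face $F_{i+1}$ is admissible, and $\pi_{i+1}$ is constant on $F_{i+1}\cap(X=0)$. We have reached stage $i+1$.

Since $\Gamma$ has rank at most $k$, the process ends with the desired point. □

### 4.4 The Lasserre Relaxation

Here $U$ may have been produced by many earlier rounds, so we do not know its defining inequalities. We avoid them by showing that every reweighting of a suitable functional by a square has its mean in $U$.

**Lemma 4.5.** *Let $d=\operatorname{codim}F+1524t\le\delta N$. If $U$ covers every admissible face $F'\subseteq F$ of codimension at most $d$ at height $\eta$, then $\mathrm{Las}_t(U)$ covers $F$ at height $\eta/200$.*

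**Proof.** Choose a set $G$ of $2t+10$ free reservoir coordinates. On these, take the functional $E_0$ of Theorem 2.3 with $\beta=\eta/20$. Arrange the other free coordinates in pairs, each within a block or within the reservoir. Give each pair independently the value $(1,0)$ or $(0,1)$, with equal probabilities, and give the fixed coordinates their values in $F$. Define
$$\tilde E[f]=\mathbb E\big[E_0[f]\big],$$
where $E_0$ acts on the variables in $G$ and $\mathbb E$ averages over the pairs.

Then $\tilde E[1]=1$, and $\tilde E[f^2]\ge0$ for $\deg f\le t+1$. The point $\tilde E[x]$ lies in $F$ and has height $\beta$. By Lemma 4.1, applied to $\mathrm{Las}_t(U)$, it suffices to verify that $\tilde E[f^2g]\ge0$ whenever $\deg f\le t$ and $g$ is affine and nonnegative on $U$.

Both $f^2x_l$ and $f^2(1-x_l)$ are squares, so $0\le\tilde E[f^2x_l]\le\tilde E[f^2]$. This settles the case $\tilde E[f^2]=0$. We may therefore assume $\tilde E[f^2]=1$. Let $w=\tilde E[f^2x]\in F$. Since $\tilde E[f^2g]=g(w)$, we need to show that $w\in U$. The entries of $w$ sum to $1$ on every pair and to $t+5+\beta$ on $G$.

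Call a pair *biased* if its entries in $w$ lie outside $[1/4,3/4]$, and let $b$ be the number of biased pairs. The function $\rho=E_0[f^2]$ is a nonnegative polynomial of degree at most $2t$ in the random bits, and $\mathbb E[\rho]=1$. Bonami's inequality gives $\|\rho\|_4\le3^t\|\rho\|_2$ (see O'Donnell 2014, Chapter 9). Together with $\|\rho\|_2\le\|\rho\|_1^{1/3}\|\rho\|_4^{2/3}$, this yields $\|\rho\|_2\le9^t$.

Encode each biased pair by a random sign, oriented towards its bias, and let $\Sigma$ be the sum of these signs. Then $\mathbb E[\rho\Sigma]\ge b/2$. By the inequalities of Jensen and Cauchy-Schwarz,
$$e^{b/8}\le\mathbb E[\rho e^{\Sigma/4}]\le9^t\,\mathbb E[e^{\Sigma/2}]^{1/2}\le9^te^{b/16}.$$
Hence $b\le36t$.

Mark the coordinates of $G$, of all biased pairs, and of all blocks that contain a biased pair. At most $2t+10+42\cdot36t\le1524t$ coordinates are marked. Now decompose $w$ on each marked pair into $(1,0)$ and $(0,1)$. On $G$, decompose it into vertices of $\{y\in[0,1]^G\mid\sum_l y_l=t+5+\beta\}$. Leave the unmarked coordinates unchanged.

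This expresses $w$ as a convex combination of points $w^0+\beta e_l$ with $l\in G$ and $w^0_l=0$. Here $w^0\in D$ lies in an admissible face $F'\subseteq F$ obtained by fixing the marked coordinates, and its coordinates that are free in $F'$ lie in $[1/4,3/4]$. Let $l'$ be a reservoir coordinate that is free in $F'$. Then
$$w^0+\beta e_l=\tfrac12\big(w^0+2\beta(e_l-e_{l'})\big)+\tfrac12\big(w^0+2\beta e_{l'}\big).$$
The first point on the right lies in $D\cap F\subseteq U$. The second has height $\eta/10$ and lies in $U$ by Lemma 4.1, applied to $F'$. Thus $w\in U$. □

## 5. Bounds on the Rank

We can now combine the three estimates.

**Theorem 5.1.** *There are constants $c>0$ and $C>1$ such that, for every sufficiently large $n$, there are a rational polytope $P\subseteq[0,1]^n$ and an M-cut $ax\le a_0$ for $P$, with $a\in\mathbb Z^n_+$, $\|a\|_\infty\le C^n$, and $a_0<a_P$, that have the following properties:*

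(i) *$P\cap(ax\le a_0)=P_I$. This polytope is full-dimensional, and the cut defines one of its facets.*

(ii) *Let $\hat P$ be a compact convex set with $P\subseteq\hat P\subseteq[0,1]^n$. The result of applying any schedule of cost $\kappa\le cn$ to $\hat P$ contains a point $x$ with*
$$ax\ \ge\ a_0+C^{-\kappa}(a_P-a_0)\ >\ a_0.$$

**Proof.** Take $a$, $a_0$, and $P$ from (1) and (3). Part (i) is Theorem 3.1. For (ii), we prove the stronger statement in which $\hat P$ is replaced by $P\cap F_0$, for any admissible face $F_0$ of codimension at most $\delta N/2$.

For large $n$ we have $n\le143N$. Hence we can choose a constant $C\ge\max\{1524,\,336c_0,\,s+21\}$ with $1-1/(\delta N)\ge C^{-1/n}$. Then choose $c>0$ such that $Ccn\le\delta N/2$ and $C^{cn}\le2^N$. For large $n$, all numbers $C^{-\kappa}\eta_0$ with $0\le\kappa\le cn$ satisfy (4).

We claim that, after a schedule of cost $\kappa\le cn$, the current set covers every admissible face $F\subseteq F_0$ with
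$$\operatorname{codim}F\le\delta N-C\kappa$$
at height $C^{-\kappa}\eta_0$. For the empty schedule, this is the definition of $P$. All sets that arise are contained in $P\subseteq R$. The inductive step is therefore Lemma 4.3, 4.4, or 4.5, according to the last operator of the schedule.

The claim applies to $F_0$ itself. Since $a_P-a_0=q\eta_0$, the theorem follows from (1). □

In particular, (ii) applies to the knapsack relaxation $\hat P=[0,1]^n\cap(ax\le a_P)$. The inequality $ax\le a_0$ is an M-cut for this relaxation too, and it defines a facet of its integer hull.

**Corollary 5.1.** *The polytopes of Theorem 5.1 have M-rank $1$, Chvátal rank $\Theta(n^2)$, split rank $\Theta(n)$, and Lasserre rank $\Theta(n)$. Their integer hull is not reached by $cn^2/3$ Gomory-Chvátal closures, $cn/3$ split closures, and Lasserre relaxations of total level $cn/3$, in any order.*

**Proof.** The lower bounds follow from Theorem 5.1. For the upper bounds, every polytope in $[0,1]^n$ has Chvátal rank $O(n^2)$ (Del Pia 2026), split rank at most $n$ (Balas, Ceria, and Cornuéjols 1993), and Lasserre rank at most $n$ (Laurent 2003). □

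### 5.1 Branch-and-Cut Trees

The proof above works in exponentially many faces, which lets us handle branching. A *branch-and-cut tree* for $\hat P$ is a binary tree whose root receives $\hat P$. Each node applies a schedule to the set that it receives. An inner node then chooses a variable $x_l$ and passes the intersections of its result with $(x_l=0)$ and $(x_l=1)$ to its two children. The tree *proves* an inequality if the inequality is valid for the result at every leaf.

**Theorem 5.2.** *Let $\hat P$, $ax\le a_0$, and $c$ be as in Theorem 5.1. Every branch-and-cut tree for $\hat P$ that proves $ax\le a_0$, and has total cost at most $cn$ on each path from the root to a leaf, has $2^{\Omega(n)}$ leaves.*

**Proof.** Pair the coordinates within each block and within the reservoir. Let $\hat x$ be a random point that takes the values $(1,0)$ and $(0,1)$ independently and uniformly on the pairs. If a reservoir coordinate is left over, set it to zero. Follow $\hat x$ from the root to a leaf.

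Suppose that this path branches on at most $\delta N/100$ distinct variables. Fix, at the values of $\hat x$, all blocks and all reservoir pairs that contain one of these variables, as well as the leftover coordinate. This defines an admissible face $F_0$ of codimension at most $0.42\,\delta N+1\le\delta N/2$, which satisfies all branching decisions on the path.

Since the operators preserve inclusion, the result at the leaf contains the result of applying the schedules of the path to $P\cap F_0$. By the proof of Theorem 5.1, it contains a point with $ax>a_0$. This is a contradiction.

Thus every path that $\hat x$ can follow branches on more than $\delta N/100$ distinct variables. Each leaf is then reached with probability at most $2^{1-\delta N/200}$, and the theorem follows. □

## 6. Concluding Remarks

The one-round separations of Dunkel and Schulz are the beginning of a gap of the largest possible order. Deriving one M-cut can take each of the Gomory-Chvátal, split, and Lasserre procedures a constant fraction of its worst-case number of rounds, even with the help of the other two.

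Our construction is probabilistic, its constants are very small, and we do not claim that the cost $k^4$ for lattice closures is best possible. We also give no polynomial bound on the number of facets of $P$. The knapsack relaxation has only $2n+1$ constraints, but there the M-cut need not produce the whole integer hull. It would be interesting to know whether Theorem 5.1 holds for a polytope with polynomially many facets, and whether Theorem 5.2 extends to branching on general split disjunctions.
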